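# A Square-Root Step Size Threshold for Bounded Implicit Iterations in Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit scheme of Ceng, Ansari, Wong, and Yao for an inverse-strongly monotone variational inequality over the common fixed points of finitely many nonexpansive mappings in a Hilbert space. For bounded iterates, we replace their a posteriori residual assumption by conditions on the parameters alone, using no error bound and no averaging. Suppose that the relaxation parameter is constant, the perturbation parameters are summable, and the step sizes decrease to zero with $\beta_{n-1}-\beta_n=O(\beta_n/n)$. Then all weak cluster points of all bounded runs are solutions if and only if $\sqrt n\,\beta_n\to\infty$. For unperturbed bounded runs with $\beta_n=\beta_1n^{-p}$, $1/4<p<1/2$, the gap at the last iterate is bounded above by $O(n^{p-1/2})$, and this order is attained.

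## 1. Introduction

Given a closed convex subset $C$ of a real Hilbert space $H$ and an operator $A:H\to H$, write $\mathrm{VI}(C,A)$ for the set of $x^*\in C$ satisfying

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

The problem is called *hierarchical* when $C$ is known only as a fixed point set. Here $C=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\neq\emptyset$, where the $T_i:H\to H$ are nonexpansive, and the index of $T_n$ is read modulo $N$.

For strongly monotone Lipschitz operators, Yamada [1] solved this problem by the hybrid steepest-descent method. Xu and Ori [2] studied an implicit cyclic iteration for finding a point of $C$, and Zeng and Yao [3] perturbed it by a strongly monotone mapping $F$. Ceng, Ansari, Wong, and Yao [4] then treated an inverse-strongly monotone $A$ by the scheme

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)\big[T_n\tilde x_n-\lambda_n\mu F(T_n\tilde x_n)\big],\qquad \tilde x_n=x_n-\beta_nAx_n.\tag{1.2}$$

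Their main theorem [4, Theorem 3.1] assumes $\mathrm{VI}(C,A)\ne\emptyset$, $\alpha_n\in[a,b]\subset(0,1)$, $\beta_n\le\lambda_n$, and $\sum\lambda_n<\infty$. It gives weak convergence to a point of $C$, and this point solves (1.1) provided that

$$\|x_n-T_n\tilde x_n\|=o(\beta_n).\tag{1.3}$$

Assumptions of this kind also occur in [5–7]. They concern the iterates and cannot be checked in advance. They may even be impossible to meet. If $H=\mathbb R$, $A\equiv1$, $T_1=I$, and $T_2=P_{[0,1]}$, then the left side of (1.3) equals $\beta_n$ for every odd $n$.

For operators that are not strongly monotone, the results known to us avoid such assumptions in one of four ways:

(i) they work in finite dimension, as in Ogura and Yamada [8] and Cabot [9];

(ii) they use a nonsummable viscosity term, as in Cianciaruso, Marino, Muglia, and Yao [10], who locate the weak cluster points of bounded iterates;

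(iii) they average the iterates, as in Cortild, Marschner, and Staudigl [11];

(iv) they impose an error bound or a summability condition of the type introduced by Attouch and Czarnecki [12].

The closest recent papers use (iv). For a convex outer objective, Boţ, Chenchene, and Hulett [13] obtain weak convergence and a two-sided last-iterate outer rate $o(n^{p-1/2})$ when the regularization parameter is of order $n^{-p}$. For a monotone outer operator, Boţ, Chenchene, Csetnek, and Hulett [14] estimate the outer gap at weighted averages.

In this paper we show that bounded runs of (1.2) need none of (i)–(iv). For constant $\alpha_n$ and summable $\lambda_n$, every weak cluster point is a solution as soon as $\beta_n\to0$ and $|\beta_n-\beta_{n-1}|=o(\beta_n^3)$ (Theorem 3.1). We also prove one-sided last-iterate rates for power step sizes (Theorem 3.5). Finally, we show that the threshold $n^{-1/2}$ is exact among regularly decreasing step sizes (Theorem 3.7). In particular, $\beta_n=1/n$ can fail in infinite dimension even when $A$ is constant and the solution is unique.

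Our step sizes are not summable, so boundedness becomes a hypothesis. It holds whenever one $T_i$ has bounded range (Remark 3.4). Weak convergence of the whole sequence follows when the solution is unique, and it can fail otherwise (Remark 3.8).

## 2. Preliminaries

We denote by $\omega_w(x_n)$ the set of weak cluster points of $\{x_n\}$ and by $P_K$ the metric projection onto $K$. An operator $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. Such an operator is Lipschitz continuous, and $I-\beta A$ is nonexpansive for $0\le\beta\le2\alpha$.

**Proposition 2.1** (Minty's lemma; see [15]). *If $A:H\to H$ is monotone and hemicontinuous and $C$ is closed and convex, then $x^*\in C$ solves (1.1) if and only if $\langle Az,x^*-z\rangle\le0$ for all $z\in C$.*

**Lemma 2.2** (see [16]). *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Tx_n\to0$, then $Tx=x$.*

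**Lemma 2.3** (see [1]). *Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, and let $0<\mu<2\eta/\kappa^2$. For $0\le\lambda<1$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitz, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\in(0,1]$.*

**Lemma 2.4.** *Let $c>0$ and $u-u'=c(v-u)$. Then*

(a) $\|u\|^2-\|u'\|^2+\|u-u'\|^2\le c(\|v\|^2-\|u\|^2)$;

(b) *if $\|v\|\le\|u\|+e$, then $\|u\|\le\|u'\|+ce$.*

*Proof.* The left side of (a) equals $2\langle u-u',u\rangle=c(\|v\|^2-\|u\|^2-\|v-u\|^2)$. Part (b) follows from $(1+c)u=u'+cv$. □

## 3. The Implicit Scheme and Its Convergence

Let $A$ be $\alpha$-inverse-strongly monotone, and let $F,\mu,\tau$ be as in Lemma 2.3. Let $\alpha_n\in[a,b]\subset(0,1)$, $\beta_n\in(0,2\alpha]$, and $\lambda_n\in[0,1)$. Put $S=\mathrm{VI}(C,A)$ and

$$U_n=(I-\lambda_n\mu F)T_n(I-\beta_nA),\qquad c_n=\frac{1-\alpha_n}{\alpha_n},\qquad\gamma_n=\beta_n^2+\lambda_n.$$

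Since $U_n$ is $(1-\tau\lambda_n)$-Lipschitz, (1.2) determines $x_n$ uniquely by the contraction principle. It can be rewritten as

$$x_n-x_{n-1}=c_n(U_nx_n-x_n).\tag{3.1}$$

For $R>d(0,C)$ we measure infeasibility and the gap by

$$r(x)=\max_i\|x-T_ix\|,\qquad G_R(x)=\sup\{\langle Ax,x-z\rangle:z\in C,\ \|z\|\le R\}.$$

Both functions are Lipschitz on bounded sets. The letter $M$ denotes constants that may change from line to line and are independent of $n$ and of the point $z$ in this supremum.

**Theorem 3.1.** *Suppose that $\beta_n\to0$, that the sequence $\{x_n\}$ defined by (1.2) is bounded, and that one of the following conditions holds:*

(C1) $\sum\lambda_n<\infty$ *and* $|\beta_n-\beta_{n-1}|+|\alpha_n-\alpha_{n-N}|=o(\beta_n^3)$;

(C2) $\lambda_n=o(\beta_n)$ *and* $|\beta_n-\beta_{n-1}|+|\lambda_n-\lambda_{n-1}|+|\alpha_n-\alpha_{n-N}|=o(\beta_n\gamma_n)$.

*Then*

(a) *$r(x_n)\to0$ and $\limsup_nG_R(x_n)\le0$ for every $R>d(0,C)$;*

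(b) *$\emptyset\ne\omega_w(x_n)\subset S$, and $\langle Ax_n-Az,x_n-z\rangle\to0$ for every $z\in S$;*

(c) *under (C2), $\|x_n-x_{n-N}\|=o(\beta_n)$, and (1.3) holds if $N=1$.*

*Proof.* Put $w_n=x_n-x_{n-N}$. In Steps 1–3 we assume (C2). It implies $\beta_{n-1}/\beta_n=1+o(\gamma_n)$ and $\gamma_{n-1}/\gamma_n\to1$. Hence

$$\beta_k\le M\beta_n,\qquad\gamma_k\le M\gamma_n\qquad(n-N\le k\le n).\tag{3.2}$$

Moreover $\sum\gamma_n=\infty$, since otherwise $\log\beta_n$ would converge.

*Step 1. The residual and the gap are controlled by $w_n$.* Let $z\in C$ with $\|z\|\le R$, and put $\phi(x)=\langle Ax,x-z\rangle$. We have $\|U_kx_k-z\|\le\|\tilde x_k-z\|+\lambda_k\mu\|Fz\|$ and

$$\|\tilde x_k-z\|^2\le\|x_k-z\|^2-2\beta_k\phi(x_k)+M\beta_k^2.\tag{3.3}$$

By (3.1) and Lemma 2.4(a),

$$\|x_k-z\|^2-\|x_{k-1}-z\|^2+\|x_k-x_{k-1}\|^2+2c_k\beta_k\phi(x_k)\le M\gamma_k.$$

Sum this over $k\in I_n=\{n-N+1,\dots,n\}$, and put $s_n^2=\sum_{k\in I_n}\|x_k-x_{k-1}\|^2$. The telescoped terms have absolute value at most $M\|w_n\|$. Also $|\phi(x_k)-\phi(x_n)|\le Ms_n$ for $k\in I_n$. Young's inequality and (3.2) therefore give

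$$\tfrac12s_n^2+2\phi(x_n)\sum_{k\in I_n}c_k\beta_k\le M(\|w_n\|+\gamma_n).$$

It follows that

$$G_R(x_n)\le M\,\frac{\|w_n\|+\gamma_n}{\beta_n},\qquad s_n^2\le M(\|w_n\|+\beta_n+\lambda_n).\tag{3.4}$$

For $k\in I_n$, (3.1) gives $\|x_k-T_kx_k\|\le M(s_n+\beta_k+\lambda_k)$. Furthermore, $\|x_n-T_kx_n\|\le2\|x_n-x_k\|+\|x_k-T_kx_k\|$. Since $I_n$ is a full cycle,

$$r(x_n)\le M(s_n+\beta_n+\lambda_n).\tag{3.5}$$

*Step 2. An energy inequality for $w_n$.* Subtracting (3.1) at $n-N$ from (3.1) at $n$ gives $w_n-w_{n-1}=c_n(\xi_n-w_n)$, where

$$\xi_n=U_nx_n-U_{n-N}x_{n-N}+\Big(1-\frac{c_{n-N}}{c_n}\Big)(U_{n-N}x_{n-N}-x_{n-N}).$$

Thus, by Lemma 2.4(a),

$$\|w_n\|^2-\|w_{n-1}\|^2+\|w_n-w_{n-1}\|^2\le c_n(\|\xi_n\|^2-\|w_n\|^2).\tag{3.6}$$

Put $y_n=\sum_{k\in I_n}x_k$, $D=\sup_n\|y_n\|$, and $\chi_n=\langle w_n,y_n\rangle$. The sequence $\{\chi_n\}$ is bounded. Since $y_n-y_{n-1}=w_n$,

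$$\chi_n-\chi_{n-1}=\|w_n\|^2+\langle w_n-w_{n-1},y_{n-1}\rangle.$$

Consequently, for every $\theta\ge0$,

$$\theta\|w_n\|^2\le\theta(\chi_n-\chi_{n-1})+\|w_n-w_{n-1}\|^2+\theta^2D^2.$$

Adding (3.6), we obtain

$$(1+\theta)\|w_n\|^2-\|w_{n-1}\|^2\le\theta(\chi_n-\chi_{n-1})+\theta^2D^2+c_n(\|\xi_n\|^2-\|w_n\|^2).\tag{3.7}$$

*Step 3. We show that $\|w_n\|=o(\beta_n)$.* Put

$$\delta_n=|\alpha_n-\alpha_{n-N}|+|\beta_n-\beta_{n-N}|+|\lambda_n-\lambda_{n-N}|.$$

By (C2) and (3.2), $\delta_n=o(\beta_n\gamma_n)$. Since $T_n=T_{n-N}$, we have $\|\xi_n\|\le(1-\tau\lambda_n)\|w_n\|+M\delta_n$. With $c_*=(1-b)/b$, this yields

$$c_n(\|\xi_n\|^2-\|w_n\|^2)\le-c_*\tau\lambda_n\|w_n\|^2+M\delta_n\|w_n\|+M\delta_n^2.$$

Fix $\varepsilon>0$. Put $E_n=\|w_n\|^2/\beta_n^2$ and $\nu_n=\varepsilon\beta_n^2+c_*\tau\lambda_n$, which is comparable to $\gamma_n$. Take $\theta=\varepsilon\beta_n^2$ in (3.7) and divide by $\beta_n^2$:

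$$E_n-E_{n-1}-\varepsilon(\chi_n-\chi_{n-1})\le-\nu_nE_n+\varepsilon D^2\nu_n+o(\nu_n)(1+E_n+E_{n-1}).$$

Let $\bar\chi=\sup_n|\chi_n|$ and $\tilde E_n=E_n+\varepsilon(\bar\chi-\chi_n)$, so that $E_n\le\tilde E_n\le E_n+2\varepsilon\bar\chi$. For large $n$, the coefficient $o(\nu_n)$ is at most $\min\{1/4,\varepsilon\}\nu_n$. With $B=2\varepsilon(D^2+2\bar\chi+1)$, we then have

$$\big(1+\tfrac34\nu_n\big)(\tilde E_n-B)\le\big(1+\tfrac14\nu_n\big)(\tilde E_{n-1}-B).$$

Since $\nu_n\to0$ and $\sum\nu_n=\infty$, it follows that $\limsup E_n\le B$. As $\varepsilon$ was arbitrary, $E_n\to0$.

Because $\gamma_n=o(\beta_n)$, (3.4) and (3.5) now prove (a) under (C2). If $N=1$, then $x_n-T_n\tilde x_n=-w_n/c_n-\lambda_n\mu F(T_n\tilde x_n)$, which completes (c).

*Step 4. Part (a) under (C1).* Fix $m$. Let $\{x_n'\}_{n\ge m}$ be generated from $x_m'=x_m$ by (1.2) with every $\lambda_n$ replaced by zero. By Lemma 2.4(b),

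$$\|x_n-x_n'\|\le\|x_{n-1}-x_{n-1}'\|+c_n\lambda_n\mu\|F(T_n\tilde x_n)\|.$$

Thus $\sup_{n\ge m}\|x_n-x_n'\|\le M\sum_{k>m}\lambda_k$, with $M$ independent of $m$. The sequence $\{x_n'\}$ is bounded and its parameters satisfy (C2), so (a) holds for it. Letting $m\to\infty$ and using the Lipschitz continuity of $r$ and $G_R$ on bounded sets gives (a) for $\{x_n\}$.

*Step 5. Part (b).* Let $x_{n_j}\rightharpoonup x^*$. By (a) and Lemma 2.2, $x^*\in C$. For $z\in C$ and $R>\|z\|$, monotonicity gives $\langle Az,x_n-z\rangle\le G_R(x_n)$. Hence $\langle Az,x^*-z\rangle\le0$, and $x^*\in S$ by Proposition 2.1.

If $z\in S$, then $\liminf\langle Az,x_n-z\rangle\ge0$ because $\omega_w(x_n)\subset C$. Therefore

$$0\le\langle Ax_n-Az,x_n-z\rangle\le G_R(x_n)-\langle Az,x_n-z\rangle,$$

and the right side has nonpositive upper limit. □

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, $Ax_n\to Az$ strongly for every $z\in S$. If $S$ is a singleton, then $\{x_n\}$ converges weakly to the solution. If $\dim H<\infty$, then $d(x_n,S)\to0$.*

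*Proof.* All three assertions follow from Theorem 3.1(b), the first by inverse-strong monotonicity. □

With a backward step in place of the forward step, monotonicity suffices.

**Corollary 3.3.** *Let $A$ be monotone, hemicontinuous, and bounded on bounded sets, and use $\tilde x_n=(I+\beta_nA)^{-1}x_n$ in (1.2). If $\beta_n\to0$, $\{x_n\}$ is bounded, and (C1) or (C2) holds, then $r(x_n)\to0$ and $\emptyset\ne\omega_w(x_n)\subset S$.*

*Proof.* The operator $A$ is maximal monotone, so $J_\beta=(I+\beta A)^{-1}$ is nonexpansive and $\|AJ_\beta x\|\le\|Ax\|$. The identity $J_{\beta'}x=J_\beta(x+(\beta-\beta')AJ_{\beta'}x)$ gives

$$\|J_\beta x-J_{\beta'}x\|\le|\beta-\beta'|\,\|Ax\|\qquad(\beta,\beta'\ge0).$$

Monotonicity also gives

$$\|J_\beta x-z\|^2\le\|x-z\|^2-2\beta\langle Az,x-z\rangle+2\beta^2\|Az\|\|Ax\|.$$

This is (3.3) with $\phi(x)=\langle Az,x-z\rangle$. Define $G_R$ with this $\phi$, and replace $I-\beta_nA$ by $J_{\beta_n}$ in $U_n$. Steps 1–4 and the first paragraph of Step 5 then apply unchanged. □

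*Remark 3.4.* If some $T_i$ has bounded range, then $\{x_n\}$ is bounded. Indeed, for $z\in C$, Lemma 2.4(b) gives $\|x_n-z\|\le\|x_{n-1}-z\|+M$. When $T_n=T_i$, (1.2) gives $\|x_n-z\|\le b\|x_{n-1}-z\|+M$. Thus $\|x_n-z\|\le b\|x_{n-N}-z\|+M$.

In Theorem 3.1 one can arrange this by adding $P_K$ to the family, where $K$ is any closed ball meeting $S$. The new solution set is $S\cap K$. To see this, take $z\in S\cap K$ and $x\in\mathrm{VI}(C\cap K,A)$. The two variational inequalities force $Ax=Az$ and $\langle Az,x-z\rangle=0$, so $x\in S$.

We turn to rates. For a fixed mapping, bounds of order $n^{-1/2}$ on successive differences are classical [17, 18]. The next theorem shows that they persist in (1.2). Its proof adapts the energy correction by objective values used in [13]. Here $A$ need not be a gradient, and $\langle Ax,x\rangle$ replaces the objective.

**Theorem 3.5.** *Let $\alpha_{n+N}=\alpha_n$, $\beta_n=\beta_1n^{-p}$, and $\lambda_n=\lambda_1n^{-q}$, where $p,q>0$ and $0\le\lambda_1<1$. If $\{x_n\}$ is bounded, then $\|x_n-x_{n-N}\|=O(n^{-1/2})$. If moreover $p<1/2$ and $q\ge2p$, then*

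$$G_R(x_n)\le M\big(n^{p-1/2}+n^{-p}\big),\qquad r(x_n)=\begin{cases}O(n^{-p/2}),&N\ge2,\\O(n^{-p}),&N=1.\end{cases}\tag{3.8}$$

*Proof.* Condition (3.2) holds, so (3.4), (3.5), and (3.7) remain valid. Now $\xi_n=U_nx_n-U_{n-N}x_{n-N}$, and

$$\|\xi_n\|\le(1-\tau\lambda_n)\|\tilde x_n-\tilde x_{n-N}\|+M\lambda_n/n.$$

By convexity of the square, $\|\xi_n\|^2\le\|\tilde x_n-\tilde x_{n-N}\|^2+Mn^{-2}$.

Put $d_n=\beta_{n-N}-\beta_n=O(\beta_n/n)$, $\Delta_n=Ax_n-Ax_{n-N}$, and $g_n=\langle Ax_n,x_n\rangle$. Then

$$\tilde x_n-\tilde x_{n-N}=w_n-\beta_n\Delta_n+d_nAx_{n-N},\qquad\langle Ax_{n-N},w_n\rangle=g_n-g_{n-N}-\langle\Delta_n,x_n\rangle.$$

Once $\beta_n\le\alpha/2$, inverse-strong monotonicity yields

$$\begin{aligned}\|\tilde x_n-\tilde x_{n-N}\|^2-\|w_n\|^2&\le2d_n(g_n-g_{n-N})-\alpha\beta_n\|\Delta_n\|^2+Md_n\|\Delta_n\|+Md_n^2\\&\le2d_n(g_n-g_{n-N})+Md_n^2/\beta_n.\end{aligned}$$

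The last term is $O(n^{-2})$. Take $\theta=2/(n-1)$ in (3.7) and multiply by $n(n-1)$. With $\ell_n=2n(n-1)c_nd_n$, we get

$$n(n+1)\|w_n\|^2-(n-1)n\|w_{n-1}\|^2\le2n(\chi_n-\chi_{n-1})+\ell_n(g_n-g_{n-N})+M.$$

Here $\chi_n$ and $g_n$ are bounded, $\ell_n=O(n)$, and $\ell_{n+N}-\ell_n=O(1)$ because $c_{n+N}=c_n$. Summation by parts shows that the partial sums of the right side are $O(n)$. Hence $\|w_n\|^2=O(1/n)$.

The bounds (3.8) follow from (3.4) and (3.5), since $\gamma_n=O(n^{-2p})$, and since $s_n=\|w_n\|$ when $N=1$. □

The converse results rest on the next lemma. It produces a wave that travels along a shift without being damped by it until time $\bar n$, and is then absorbed in about $\sqrt{\bar n}$ steps. The random-walk reading of averaged iterations is familiar from [18].

**Lemma 3.6.** *Let $c>0$, let $\{\beta_n\}$ be positive and nonincreasing with limit zero, and put $\sigma_n=\beta_1+\dots+\beta_n$ and $\varepsilon_0=e^{-2c}/63$. Let $\bar n$ be sufficiently large and $m=\lceil13\sqrt{(1+1/c)\bar n}\,\rceil$. There exist a linear operator $W$ on $\ell^2$ of spectral radius less than one, an orthogonal projection $Q$, and a vector $u$ such that*

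$$\|Wv\|^2=\|v\|^2-\frac{\|Qv\|^2}{m}\quad(v\in\ell^2),\qquad\|u\|\le\frac2{c\,\sigma_{5m}},\tag{3.9}$$

*and such that the sequence defined by $v_0=0$ and $v_n-v_{n-1}=c\,(W(v_n+\beta_nu)-v_n)$ has the following properties:*

(a) *$\|v_n\|\le2\min\{1,\sigma_n/\sigma_{5m}\}$ and $v_n\to0$; if $\beta_n=\beta_1n^{-p}$, then $\|v_n\|=O(\beta_n)$ for fixed $\bar n$;*

(b) *$\|Qv_n\|\ge3\varepsilon_0$ for $\bar n<n\le\bar n+m$;*

(c) *$\|v_{\bar n+1}-v_{\bar n-4m}\|\ge2\varepsilon_0$.*

*Proof.* We may assume that $\bar n\ge9m$ and $\ell:=\lfloor cm/2\rfloor\ge1$. Let $(e_i)_{i\ge0}$ be the standard basis, and let $Ve_i=e_{i+1}$. Put

$$Z=\mathbb Z\cap[c(\bar n+3m),c(\bar n+7m)],\qquad L=\min Z,\qquad\rho=\sqrt{1-1/m}.$$

Define $We_i=e_{i+1}$ for $i<L$ and $We_i=\rho e_{i+1}$ for $i\ge L$. Let $Q$ project onto the coordinates $i\ge L$. Then $W$ has spectral radius at most $\rho$ and satisfies the identity in (3.9). The diagonal contraction $\Lambda e_i=\rho^{\max\{i-L,0\}}e_i$ satisfies $W\Lambda=\Lambda V$. Set

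$$P=((1+c)I-cV)^{-1}=\frac1{1+c}\sum_{i\ge0}\Big(\frac c{1+c}\Big)^iV^i,$$

$$y'=\ell^{-1/2}\sum_{i=0}^{\ell-1}e_i,\qquad y=Vy',\qquad u=\frac{\Lambda(P^{5m}-I)y'}{c\,\sigma_{5m}}.$$

Since $\|P\|\le1$, the bound on $u$ holds. With $P_W=((1+c)I-cW)^{-1}$, we have $P_W\Lambda=\Lambda P$ and

$$v_n=c\sum_{j=1}^n\beta_jP_W^{\,n+1-j}Wu=\frac1{\sigma_{5m}}\Lambda\sum_{j=1}^n\beta_jP^{n+1-j}(P^{5m}-I)y.\tag{3.10}$$

The spectral radius of $P_W$ is less than one, so the first expression gives the two decay statements in (a). The second gives $\|v_n\|\le2\sigma_n/\sigma_{5m}$.

For $n\ge5m$, rearranging (3.10) gives

$$v_n=\frac1{\sigma_{5m}}\Lambda\Big[\sum_{j=1}^{5m}\beta_jP^{n+1-j+5m}y-\sum_{j=1}^n\beta_{n,j}P^{n+1-j}y\Big],\tag{3.11}$$

where $\beta_{n,j}=\beta_j-\beta_{j+5m}$ for $j\le n-5m$ and $\beta_{n,j}=\beta_j$ otherwise. These numbers are nonnegative and sum to $\sigma_{5m}$. Thus $\|v_n\|\le2$, and (a) is proved.

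Let $f=\ell^{-1/2}\sum_{i\in Z}\rho^{-(i-L)}e_i$. Then $Qf=f$ and

$$\|f\|^2\le\ell^{-1}(4cm+1)(1-1/m)^{-4cm}\le9e^{4c}$$

for large $\bar n$. Moreover, $\pi(t):=\langle f,\Lambda P^ty\rangle$ is the probability that $X_t\in Z$, where $X_t$ is a sum of independent variables: one uniform on $\{1,\dots,\ell\}$, and $t$ geometric, each of mean $c$ and variance $c(1+c)$. For $t\le2\bar n$, Chebyshev's inequality gives

$$\Pr(|X_t-ct|>cm)\le\frac{4(1+1/c)t}{m^2}\le\frac8{169}<\frac1{21}.$$

Hence $\pi(t)\ge20/21$ for $\bar n+4m\le t\le\bar n+6m$, and $\pi(t)\le1/21$ for $t\le\bar n+m$.

For $\bar n<n\le\bar n+m$, keep only the terms $j\le m$ of the first sum in (3.11). Since $\sigma_{5m}\le5\sigma_m$,

$$\langle f,v_n\rangle\ge\frac{20}{21}\,\frac{\sigma_m}{\sigma_{5m}}-\frac1{21}\ge\frac3{21}.$$

For $n=\bar n-4m$, all exponents in (3.11) are at most $\bar n+m$, so $\langle f,v_n\rangle\le1/21$. Dividing by $\|f\|\le3e^{2c}$ proves (b) and (c). □

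We can now state the necessary and sufficient condition. Call a choice of the parameter sequences *reliable* if $\omega_w(x_n)\subset S$ for all admissible $H,T_i,A,F,\mu,x_0$ for which $\{x_n\}$ is bounded.

**Theorem 3.7.** *Fix $N\ge1$. Let $\alpha_n$ be constant, let $\sum\lambda_n<\infty$, and let $\{\beta_n\}$ be positive and nonincreasing with limit zero.*

(a) *If $\liminf\sqrt n\,\beta_n<\infty$, then there is a problem with $S=\{0\}$ for which $\{x_n\}$ is bounded and has a nonzero weak cluster point. If also $\sum\beta_n=\infty$, then $A$ can be taken constant, and the failure occurs for all $F$, $\mu$, and $x_0$.*

(b) *If $\beta_{n-1}-\beta_n=O(\beta_n/n)$, then the parameters are reliable if and only if $\sqrt n\,\beta_n\to\infty$.*

(c) *Let $N=1$, $\lambda_n\equiv0$, and $\beta_n=\beta_1n^{-p}$. For $0<p\le1$, some bounded run has $\limsup\sqrt n\,\|x_n-x_{n-1}\|>0$. For $1/4<p<1/2$, some bounded run has $\limsup n^{1/2-p}G_R(x_n)>0$ for every $R>0$.*

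*Proof.* Under the hypothesis of (b), $\sqrt n\,\beta_n\to\infty$ implies (C1). Thus (b) follows from (a) and Theorem 3.1. Write $c_n=c$.

If $\sum\beta_n<\infty$, take $H=\mathbb R$, $T_i=F=I$, $\mu=1$, $A=I/\beta_1$, and $x_0=1$. Then $S=\{0\}$ and $x_{n-1}=(1+t_n)x_n$ with $0\le t_n\le c(\lambda_n+\beta_n/\beta_1)$. So $x_n$ has a positive limit. From now on, assume $\sigma_n\to\infty$.

*Step 1. The problem.* Choose inductively $n_1<n_2<\cdots$ from a prescribed infinite set, together with integers $1=t_0<t_1<\cdots$. Denote by $m_k,W_k,Q_k,u_k,v_n^k$ the objects of Lemma 3.6 for $\bar n=n_k$. We require

$$\sigma_{5m_k}\ge2^{k+1}\sigma_{t_{k-1}},\qquad t_k\ge5m_k,\qquad\|v_n^k\|\le2^{-k}\quad(n\ge t_k).\tag{3.12}$$

Any sufficiently large $n_k$, followed by any sufficiently large $t_k$, will do. By Lemma 3.6(a), $\|v_n^k\|\le2^{-k}$ unless $t_{k-1}<n<t_k$, and $\|v_n^k\|\le2$ always. Also $\|u_k\|\le2^{-k}/(c\beta_1)$. Therefore $u=(u_k)_k$ belongs to $H_1=\bigoplus_k\ell^2$, and $v_n=(v_n^k)_k$ is bounded in $H_1$.

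Let $\theta_k\in[m_k^{-1/2},1]$, and put $\zeta_k=1/(m_k\theta_k^2)\in[1/m_k,1]$. On $H=\mathbb R\oplus H_1$ define

$$T(h,v)=\big(\psi(h,v),(W_kv^k)_k\big),$$

$$\psi(h,v)=\max\Big\{0,\ h,\ \sup_k\big[(1-\zeta_k)h+\zeta_k\theta_k\|Q_kv^k\|\big]\Big\}.$$

By convexity of the square and $\zeta_k\theta_k^2=1/m_k$,

$$|\psi(h,v)-\psi(h',v')|^2\le|h-h'|^2+\sum_k\frac{\|Q_k(v^k-v'^k)\|^2}{m_k}.$$

Together with (3.9), this shows that $T$ is nonexpansive. Each $W_k$ fixes only zero, so $\mathrm{Fix}(T)=[0,\infty)\times\{0\}$. Take all $T_i=T$ and $A\equiv(\varkappa,-u)$ with $\varkappa>0$. Then $S=\{0\}$.

*Step 2. Boundedness.* The run with $x_0=0$ and $\lambda_n\equiv0$ is $x_n=(h_n,v_n)$, where

$$h_n-h_{n-1}=c\,\big(\psi(h_n-\varkappa\beta_n,\,v_n+\beta_nu)-h_n\big).$$

Put $B=\sup_n\|v_n+\beta_nu\|$. The value of $\psi$ above lies between $0$ and $\max\{h_n,B\}$. Hence $0\le h_n\le B$ by induction.

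Let $\hat x_n=(\hat h_n,\hat v_n)$ be the run with the given $\lambda_n$ and arbitrary $F,\mu,x_0$. By Lemma 2.4(b),

$$\|\hat x_n-x_n\|\le\|\hat x_{n-1}-x_{n-1}\|+c\lambda_n\mu\|F(T\tilde x_n)\|,$$

so $\{\hat x_n\}$ is bounded too. It therefore satisfies

$$\hat x_n-\hat x_{n-1}=c\,\big(T(\hat x_n-\beta_nA\hat x_n)+b_n-\hat x_n\big),\qquad\sum\|b_n\|<\infty.$$

Since $\psi\ge0$, we have $(1+c)\hat h_n\ge\hat h_{n-1}-c\|b_n\|$, whence $\liminf\hat h_n\ge0$. Applying Lemma 2.4(b) in the $k$th block and using dominated convergence, we get

$$\sup_n\|\hat v_n^k-v_n^k\|\le\|\hat v_0^k\|+c\sum_j\|b_j^k\|\longrightarrow0\qquad(k\to\infty).$$

*Step 3. The first coordinate rises infinitely often.* Suppose that $\sup_km_k\theta_k\beta_{n_k}<\infty$, and choose $\varkappa$ so that $\varkappa m_k\theta_k\beta_{n_k}\le\varepsilon_0/2$ for all $k$. Let $J_k=\{n_k+1,\dots,n_k+m_k\}$. For large $k$ and $n\in J_k$, Lemma 3.6(b) and Step 2 give $\|Q_k(\hat v_n^k+\beta_nu_k)\|\ge2\varepsilon_0$. Consequently,

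$$\begin{aligned}\hat h_n-\hat h_{n-1}&\ge c\big[\zeta_k(2\varepsilon_0\theta_k-\hat h_n)-\varkappa\beta_{n_k}-\|b_n\|\big]\\&\ge c\big[\zeta_k(\tfrac32\varepsilon_0\theta_k-\hat h_n)-\|b_n\|\big].\end{aligned}$$

If $\hat h_n\le\varepsilon_0\theta_k$ throughout $J_k$, we sum this over $J_k$ and use $m_k\zeta_k\ge1$. In either case,

$$\max_{n\in J_k}\hat h_n\ge\min\Big\{\varepsilon_0\theta_k,\ \frac{c\,\varepsilon_0\theta_k}2+\hat h_{n_k}-c\sum_{n>n_k}\|b_n\|\Big\}.\tag{3.13}$$

*Step 4. Conclusions.* For (a), take $\theta_k=1$ and choose the $n_k$ so that $\sqrt{n_k}\,\beta_{n_k}$ is bounded. Then (3.13) gives $\limsup\hat h_n>0$. Thus the bounded sequence $\{\hat x_n\}$ has a weak cluster point with positive first coordinate.

For the first assertion of (c), take $\theta_k=\varkappa=1$. By Lemma 3.6(c), some $n$ with $n_k-4m_k<n\le n_k+1$ satisfies $\|x_n-x_{n-1}\|\ge2\varepsilon_0/(4m_k+1)$. This suffices, since $m_k=O(\sqrt{n_k})$.

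For the second assertion, take $\theta_k=n_k^{p-1/2}$. This lies in $[m_k^{-1/2},1]$, and $m_k\theta_k\beta_{n_k}$ is bounded. Since $p>1/4$, we have $n^{-p}=o(n^{p-1/2})$. By Lemma 3.6(a), we may therefore choose each $n_k$ so large that

$$\sum_{l<k}\|u_l\|\,\|v_n^l\|\le\theta_k/k\qquad(n\ge n_k).$$

By (3.9) and (3.12),

$$\sum_{l\ge k}\|u_l\|\,\|v_n^l\|\le\frac8{c\,\sigma_{5m_k}}=O\big(n_k^{(p-1)/2}\big)=o(\theta_k).$$

Now apply (3.13) to the unperturbed run, for which $b_n=0$ and $h_{n_k}\ge0$. For large $k$, some $n\in J_k$ satisfies

$$G_R(x_n)\ge\langle Ax_n,x_n\rangle=\varkappa h_n-\langle u,v_n\rangle\ge\big(\varkappa\varepsilon_0\min\{1,c/2\}-o(1)\big)\,\theta_k.$$

This proves (c). □

*Remark 3.8.* Theorem 3.1 cannot assert convergence of the whole sequence, as a standard gliding-hump argument shows. Let $H=\mathbb R^2$, $N=1$, $A\equiv(0,1)$, $\alpha_n=1/2$, $\lambda_n=0$, and $\beta_n=n^{-1/4}$. The sets

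$$K_k=\{(s,t)\in[-1,1]^2:t\ge-4^{-k}(2+(-1)^ks)\}$$

decrease, and the unique lowest point of $K_k$ has $s=(-1)^k$. Put $T^{(1)}=P_{K_1}$ and $T^{(k+1)}=(1-\epsilon_k)T^{(k)}+\epsilon_kP_{K_{k+1}}$, so that $\mathrm{Fix}(T^{(k)})=K_k$.

By Corollary 3.2 and Remark 3.4, the run for $T^{(k)}$ has $(-1)^ks>1/2$ at some time $n_k>n_{k-1}$. Choose $\epsilon_k=2^{-k-2}/(3n_k)$. The $T^{(k)}$ converge uniformly to a nonexpansive $T$ with bounded range, and $\sup_x\|Tx-T^{(k)}x\|\le1/(4n_k)$. By Lemma 2.4(b), the run for $T$ has $(-1)^ks>1/4$ at time $n_k$ for every $k$, so it does not converge.

*Remark 3.9.* Let $\alpha_n$ be constant, $\beta_n=\beta_1n^{-p}$, and $\lambda_n=\lambda_1n^{-q}$, with $0<\lambda_1<1$, $q>p>0$, and $q\ne1$. By (C2) and Theorem 3.7(a), these parameters are reliable if and only if $p<1/2$ or $q<1$. The case $q<1$ is the analogue for (1.2) of the viscosity regime in [10]. We do not settle the case $q=1$, $p\ge1/2$.

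*Remark 3.10.* In the setting of [4, Theorem 3.1], condition (1.3) and equation (3.1) give $\|x_n-x_{n-1}\|=O(\lambda_n)$, which is summable. So whenever that theorem identifies the limit as a solution, the convergence is in fact strong.
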